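\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Freq}{\mathsf{Frequent}}
\newcommand{\Look}{\mathsf{Lookup}}
\algnotext{EndFor}
\algnotext{EndProcedure}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\title{An Exponential Separation Between Pure and Approximate\\
Differential Privacy from One Round of Anonymous Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
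In the local model of differential privacy (DP), and in the central model when the output is one bit, approximate protocols can be made pure at almost no cost. We show that for one-round protocols in the \emph{shuffled} model, the cost can be a factor nearly linear in the number $n$ of users. Specifically:
\begin{itemize}
\item Suppose each user holds at most $d$ of $n$ items, and the analyzer must tell whether some item has at least $2\alpha$ holders or none has more than $\alpha$. For suitable polylogarithmic $d$ and $\alpha$, there is a $(1,n^{-2})$-DP protocol in which each user sends $O(1)$ messages in expectation. Every pure $1$-DP protocol needs more than $n^{0.99}$ messages per user. So does every $(1,\delta)$-DP protocol with $\delta\le\exp(-C\log^2 n)$, for a constant $C$.

More generally, for constant $\eps\le1$, $d\le n^{o(1)}$ and $\delta\le n^{-2}$, we determine up to a factor $O(\log n)$ the least $\alpha$ achievable with $n^{0.99}$ messages per user. For $\delta=0$ it is $\Theta(d\log n/\eps)$, compared with $O(1/\eps)$ in the central model.

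\item A second yes/no promise problem is solved with $(o(1),n^{-2})$-DP by shuffling a \emph{single} short message per user. Pure protocols for it need $\Omega(n/\log^3n)$ messages per user, even with $\eps=(\ln n)/1000$. A second round brings the cost of pure privacy down to $O(\log^3n)$ messages.
\end{itemize}
The lower bounds apply to all one-round protocols that succeed with probability $0.99$. They allow arbitrarily long messages, public randomness and a different randomizer for each user, and they do not assume robustness to users dropping out. Among problems that a pure curator can solve, the previous separation was one bit against $\Omega(\sqrt{\log n})$ bits.
\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS06} can be enforced at different points of a computation. In the \emph{central} model a trusted curator sees the data, and only its output must be private. In the \emph{local} model each user's report must be private by itself. The \emph{shuffled} model~\cite{IKOS06,BEM17,CSU19,EFM19} lies between the two. Users send messages over an anonymous channel, and privacy is required of the resulting multiset. Since every message has to be anonymized, a basic measure of cost is the number of messages per user.

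\paragraph{Pure- and Approximate-DP.}
A randomized map $P$ is \emph{$(\eps,\delta)$-DP} if
\[
\Pr[P(X)\in E]\le e^{\eps}\Pr[P(X')\in E]+\delta
\]
for all events $E$ and all datasets $X,X'$ that differ in one user's input. The guarantee is \emph{pure} if $\delta=0$ and \emph{approximate} otherwise.

Some problems with long outputs are harder under pure DP even for a curator~\cite{HT10,De12}. To isolate the cost of the shuffled model itself, we consider yes/no questions. For these, $\delta$ is of no use to a curator: flipping the answer with probability $\eta$ turns $(\eps,\delta)$-DP into pure $(\eps+\delta/\eta)$-DP. In the non-interactive local model, Bun, Nelson and Stemmer~\cite{BNS18} remove a small enough $\delta$ from any protocol, with $O(\log\log n)$ bits per user.

Much less is known about the shuffled model. Balcer and Cheu~\cite{BC20} showed that pure single-message protocols are no stronger than local ones. Ghazi, Golowich, Kumar, Manurangsi, Pagh and Velingker~\cite{GGK20} showed that, for constant $\eps$, pure binary summation with constant error takes only $O(\log n)$ one-bit messages. The error was later made optimal~\cite{CY21,GKM23}. It was also proved in~\cite{GGK20} that $\Omega(\sqrt{\log n})$ bits are necessary at an accuracy for which one bit suffices under approximate DP. That bound is already met by one message of $\log n$ bits. It therefore leaves room for a cheap shuffled analogue of the transformation of~\cite{BNS18}, a possibility that~\cite{GGK20} left open.

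\begin{question}\label{q:main}
Can every approximate shuffled protocol for a yes/no problem be replaced by a pure one with comparable $\eps$, the same accuracy, and polylogarithmically more messages?
\end{question}

\subsection{Main Results}

We answer Question~\ref{q:main} negatively. Unless stated otherwise, protocols have one round, and to \emph{solve} a problem is to answer correctly with probability at least $0.99$ on every dataset satisfying its promise. The \emph{message complexity} is the expected number of messages divided by the number $n$ of users, on the worst dataset.

In the problem $\Freq_{n,d,\alpha}$, each user holds a set of at most $d$ items from $\{1,\dots,n\}$. The answer is $1$ if some item has at least $2\alpha$ holders, and $0$ if every item has at most $\alpha$ holders. Here $d$ and $\alpha$ are positive integers. A curator solves this problem with pure $\eps$-DP whenever $\alpha\ge10/\eps$, by adding Laplace noise to the largest count.

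\begin{theorem}[\bf Exponential Separation]\label{thm:sep}
Fix $\gamma\in(0,1)$ and $c\ge2$. For all sufficiently large $n$ there are $d=\Theta(\log n)$ and $\alpha=\Theta(\log^2n)$ such that:
\begin{enumerate}
\item[(i)] $\Freq_{n,d,\alpha}$ has a $(1,n^{-c})$-DP protocol in which each user sends $O(1)$ messages in expectation, each of $\lceil\log_2n\rceil$ bits;
\item[(ii)] every $(1,\delta)$-DP protocol for it with $0\le\delta\le e^{-20\alpha}$ has message complexity greater than $n^{1-\gamma}$.
\end{enumerate}
For suitable $d,\alpha=\Theta(\log^3n)$, the same holds with $O(\log n)$ messages in (i) and $\Omega(n/\log^4n)$ in (ii). The hidden constants depend on $\gamma$ and $c$.
\end{theorem}

The separation comes from a threshold in $\alpha$ whose position depends on $\delta$. Throughout the paper we write
\[
L=\ln(1/\delta)\quad(L=\infty\text{ if }\delta=0),
\qquad
\alpha^*=\frac{\min\{d\ln n,\ L+\sqrt{dL}\}}{\eps}.
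\]

\begin{theorem}[\bf Accuracy Threshold]\label{thm:threshold}
Fix $\gamma\in(0,1)$ and let $n$ be sufficiently large. Let $\eps\in(0,1]$, $\delta\in[0,n^{-2}]$ and $d\le\eps^2n^{\gamma/4}$.
\begin{enumerate}
\item[(i)] If $\alpha\ge800\min\{d,\sqrt{dL}\}(\ln n)/\eps$, then $\Freq_{n,d,\alpha}$ has an $(\eps,\delta)$-DP protocol with message complexity $O(1+\sqrt{d/L})$.
\item[(ii)] If $\alpha\le\gamma\alpha^*/200$, then every $(\eps,\delta)$-DP protocol for it has message complexity greater than $n^{1-\gamma}$.
\end{enumerate}
\end{theorem}

The two bounds on $\alpha$ are within a factor $O(\log n)$ of each other, and within a constant factor when $\delta\le n^{-d}$. Thus, under pure DP, decreasing $\alpha$ by a constant factor raises the message complexity from $O(1)$ to more than $n^{1-\gamma}$.

Our last main result shows that removing $\delta$ is expensive even for the simplest approximate protocols, and even if $\eps$ is allowed to grow.

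\begin{theorem}[\bf One Message vs Nearly Linearly Many]\label{thm:lookup}
Let $n$ be sufficiently large and let $f$ be an integer with $\ln^3n\le f\le n^{1/4}$. There is a yes/no promise problem $\Look_{n,f}$ with the following properties.
\begin{enumerate}
\item[(i)] It is solved by shuffling one $O(\log n)$-bit message per user, produced by an $(\ln n)$-DP local randomizer. This protocol is $(O(\sqrt{\ln(2/\delta)/f}),\delta)$-DP for every $\delta\in(0,1)$ with $336\ln(2/\delta)\le f$.
\item[(ii)] Every pure protocol for it with $\eps\le(\ln n)/1000$ has message complexity at least $n/(500f)$.
\item[(iii)] For every constant $\eps\in(0,1]$, it has a pure two-round $\eps$-DP protocol with $O(\log^3n)$ messages per user.
\end{enumerate}
\end{theorem}

For a variant of this problem in which the users' roles are public, we also give a pure one-round protocol that matches our bound for the busiest user up to polylogarithmic factors (Theorem~\ref{thm:tight}).

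\subsection{Implications}

\paragraph{Pure vs Approximate Shuffled Protocols.}
Consider any transformation from approximate to pure one-round protocols that preserves the number of users and the accuracy, and increases $\eps$ by at most a constant factor. By Theorem~\ref{thm:lookup}, it must sometimes turn one message into $\Omega(n/\log^3n)$ messages. Theorem~\ref{thm:sep} shows that even reducing $\delta$ from $n^{-c}$ to $n^{-\Theta(\log n)}$, with $\eps$ fixed, can cost a factor $n^{0.99}$. So at fixed accuracy, message complexity need not be polynomial in $\log n$ and $\log(1/\delta)$.

\paragraph{Amplification by Shuffling.}
Shuffling a local randomizer greatly improves its approximate privacy~\cite{EFM19,BBGN19,FMT21}, and~\cite{GGK20} asked for comparably general tools for pure privacy. Theorem~\ref{thm:lookup} limits what such tools can do. Its randomizer is already pure with $\eps=\ln n$. No one-round encoding with $o(n/f)$ messages improves this by a factor of $1000$ while keeping its accuracy.

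\paragraph{Shuffled vs Central Selection.}
The exponential mechanism~\cite{MT07} finds an item whose count is within $O(\log n/\eps)$ of the largest, for every $d$. In the range of Theorem~\ref{thm:threshold}, pure shuffled protocols with at most $n^{1-\gamma}$ messages per user have error $\Omega(d\log n/\eps)$ (Corollary~\ref{cor:selection}). Earlier multi-message lower bounds for selection concern users who may hold every item. That of Chen et al.~\cite{CGKM21} restricts the number of messages, and that of Cheu and Ullman~\cite{CU21} assumes robustness. Both hold equally for approximate DP, so neither separates the two notions.

\paragraph{One Round vs Two Rounds.}
Beimel et al.~\cite{BHNS20} separate one round from two, for protocols with constantly many messages and for protocols that resist coalitions. Theorem~\ref{thm:lookup} gives a problem on which a second round saves exponentially many messages under pure DP and is unnecessary under approximate DP.

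\subsection{Overview of Techniques}

\paragraph{Protocol.}
Each user reports each of its items with a small probability $p$, and the users jointly add geometric noise to every count. Each count is then $O(p)$-DP. One user affects $O(d)$ counts, which costs $O(pd)$ under pure DP and $O(p\sqrt{dL})$ under approximate DP. The ingredients are known: negative binomial noise was used in the shuffled model in~\cite{GKMP20}, and the approximate bound is advanced composition~\cite{DRV10}.

\paragraph{Lower Bound.}
This protocol releases $n$ noisy counts in order to compute one bit. We show that every protocol with few messages is similarly wasteful.

Set aside a small group of $f$ users. Someone who knew which messages they sent could delete those messages, simulate the group on new inputs, and run the analyzer again. Giving item $j$ to $\alpha$ simulated users tests whether $\alpha$ other users hold $j$. Repeating this test recovers a great deal about the dataset.

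The analyzer does not know which messages belong to the group, and the remaining messages need not be private. However, if users send $m$ messages on average, pointing out the group's messages takes only $O(fm\log(en/f))$ bits, however long they are. Privacy bounds the information in the full transcript. Whatever the tests recover beyond that bound must come from these pointers. We arrange for the excess to be nearly linear in $n$ while $f$ is small, which forces $m$ to be large.

Several ideas here come from earlier work. Re-running a protocol on new inputs is the residual-function attack of~\cite{HLP11}. It was used against shuffled protocols in~\cite{BHNS20}, and through pan-privacy in~\cite{BCJM21}. Those works assume that privacy survives the removal of the group. Reading individual counts off a maximum by inserting records appears in~\cite{JRSS23}. Guessing one user's messages in a transcript underlies~\cite{BHNS20,CGKM21,AFN24}. Counting subfunctions is Ne\v{c}iporuk's method, applied to randomized encodings in~\cite{BHI20}. Our step is to guess the messages of a small group in order to attack \emph{all the other} users. This removes the robustness assumption and gives a message bound that is sensitive to $\delta$. We finish with information-theoretic forms of packing~\cite{HT10,MMP10,De12} and fingerprinting~\cite{Tar08,BUV14,SU16}.

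\subsection{Organization}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:protocol} gives the protocol for frequent items. Section~\ref{sec:lb} develops the lower bound and proves Theorems~\ref{thm:sep} and~\ref{thm:threshold}. Section~\ref{sec:lookup} proves Theorem~\ref{thm:lookup}, and Section~\ref{sec:conc} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. Entropy $H$ and mutual information $\MI$ are measured in nats.

\paragraph{Shuffled Model of Privacy.}
A one-round protocol consists of a public random string $W$, randomizers $R_1,\dots,R_n$ with independent private coins, and an analyzer. On input $x_i$, user $i$ sends the finite multiset $R_i(x_i,W)$. Messages and $W$ are finite strings of unrestricted length. The analyzer's \emph{view} is $(W,Y)$, where $Y$ is the multiset union of all messages.

\begin{definition}[DP in the shuffled model~\cite{CSU19,EFM19}]
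A protocol is $(\eps,\delta)$-DP if the map from datasets to views is $(\eps,\delta)$-DP. This is required on all datasets, including those that violate the promise.
\end{definition}

In a two-round protocol, the analyzer broadcasts a message between two shuffles, and its view includes both multisets.

\begin{definition}[Message complexity and light sets]\label{def:light}
Let $m_i=\max_x\E|R_i(x,W)|$. The message complexity is $\frac1n\sum_im_i$. A nonempty set $C\subseteq[n]$ is \emph{$m$-light} if $\sum_{i\in C}m_i\le|C|m$ and $\sum_{i\in[n]}m_i\le nm$.
\end{definition}

If $m$ is the message complexity, then $m$-light sets of every size exist: take the users with the smallest $m_i$. If $m=\max_im_i$, then every nonempty set is $m$-light.

\paragraph{Standard Facts.}
By \emph{group privacy}, changing at most $g$ inputs of an $(\eps,\delta)$-DP map preserves the DP inequality with parameters $(g\eps,\,ge^{g\eps}\delta)$. We also use the following facts about mutual information.
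\begin{enumerate}
\item[(F1)] If $P_a$ is the law of $T$ given $A=a$, then $\MI(A;T)\le\E\,\KL(P_A\|\mu)$ for every distribution $\mu$.
\item[(F2)] If $A_1,\dots,A_N$ are independent, then $\sum_b\MI(A_b;T)\le\MI(A;T)\le\sum_b\MI(A_b;T\mid A_{-b})$.
\item[(F3)] If an event has probability at least $p$ under the law of $(A,T)$ and at most $q$ under the product of the marginals, then $\MI(A;T)\ge p\ln(1/q)-\ln2$.
\item[(F4)] Let $X,O$ be bits with $\Pr[X=1]=\lambda$, and let $\Delta=\Pr[O=1\mid X=1]-\Pr[O=1\mid X=0]$. By Pinsker's inequality, $\MI(X;O)\ge2\lambda(1-\lambda)\Delta^2$.
\end{enumerate}

\section{Frequent Item Protocol via Shuffling}\label{sec:protocol}

This section proves the following statement, which implies Theorem~\ref{thm:threshold}(i).

\begin{theorem}\label{thm:upper}
Let $n$ be sufficiently large, $\eps\in(0,1]$, $\delta\in[0,n^{-2}]$ and $\alpha\ge800\min\{d,\sqrt{dL}\}(\ln n)/\eps$. Then $\Freq_{n,d,\alpha}$ has an $(\eps,\delta)$-DP protocol in which each user sends at most $1+100d(\ln n)/\alpha$ messages from $[n]$ in expectation.
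\end{theorem}

\subsection{The Protocol}

Let $p=100(\ln n)/\alpha$, so that $p\le\eps/(8\min\{d,\sqrt{dL}\})\le1/8$. Let $\nu$ be the negative binomial distribution with generating function $(2-z)^{-1/n}$. Its mean is $1/n$. The sum of $n$ independent samples from $\nu$ is geometric, with mass $2^{-k-1}$ at each $k\ge0$. The protocol is Algorithm~\ref{alg:freq}. Each user sends at most $1+pd$ messages in expectation.

\begin{algorithm}[h]
\caption{Randomizer and analyzer for frequent items.}\label{alg:freq}
\begin{algorithmic}[1]
\Procedure{Randomizer}{$x$}
\For{$j\in x$} send $j$ with probability $p$ \EndFor
\For{$j\in[n]$} draw $k\sim\nu$ and send $k$ copies of $j$ \EndFor
\EndProcedure
\Procedure{Analyzer}{$Y$}
\State \Return $1$ if some item occurs at least $3p\alpha/2$ times in $Y$, and $0$ otherwise
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Accuracy and Privacy Analysis}

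\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The multiplicities of the items in $Y$ are independent. If an item has $h$ holders, the law $P_h$ of its multiplicity is that of $\Bin(h,p)$ plus an independent geometric variable.

\emph{Accuracy.} Put $\mu=p\alpha=100\ln n$. If $h\ge2\alpha$, a Chernoff bound shows that the binomial is below $3\mu/2$ with probability at most $e^{-\mu/16}$. If $h\le\alpha$, the binomial reaches $5\mu/4$ with probability at most $e^{-\mu/48}$, and the geometric variable reaches $\mu/4$ with probability at most $2^{-\mu/4}$. By a union bound, the analyzer errs with probability at most $2ne^{-\mu/48}\le2/n$.

\emph{Privacy.} The inequality $P_h(k-1)\le2P_h(k)$ holds for $h=0$ and all integers $k$, and it is preserved by convolution. Since $P_{h+1}(k)=(1-p)P_h(k)+pP_h(k-1)$, we get
\[
1-p\le P_{h+1}(k)/P_h(k)\le1+p\qquad\text{for all }k\ge0.
\]
Changing one input changes at most $2d$ counts, each by one. The log-likelihood ratio $\Lambda$ of the two views is therefore a sum of at most $2d$ independent terms in $[-2p,2p]$. If $d\le\sqrt{dL}$, then $\Lambda\le4pd\le\eps$ always, and the protocol is pure.

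Otherwise $p\le\eps/(8\sqrt{dL})$. The mean of each term is a KL divergence. It is at most the corresponding $\chi^2$ divergence, and hence at most $4p^2$. So $\E\Lambda\le8dp^2\le\eps/2$, and Hoeffding's inequality gives
\[
\Pr[\Lambda>\eps]\le\exp\left(-\frac{\eps^2}{64dp^2}\right)\le\delta.
\]
This implies $(\eps,\delta)$-DP.
\end{proof}

\section{Lower Bound for Frequent Items}\label{sec:lb}

Fix an $(\eps,\delta)$-DP protocol and an $m$-light set $C$ of $f$ users, whom we call the \emph{control} users. Let $U$ be the multiset of messages sent by the users outside $C$.

Given a value $(w,u)$ of $(W,U)$ and inputs $z=(z_i)_{i\in C}$, we can run $R_i(z_i,w)$ for $i\in C$ with fresh coins, add the resulting messages to $u$, and run the analyzer. We call its answer the \emph{completion} of $(w,u)$ by $z$. The completion of $(W,U)$ by $z$ is distributed exactly as the protocol's output when the control users hold $z$.

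\subsection{Removing a Few Users Reveals Little}

The pair $(W,U)$ need not be differentially private. Nevertheless, we can bound the information it carries.

\begin{lemma}\label{lem:leak}
Choose $N$ disjoint blocks of users outside $C$, each of size at most $g$. Give all users in block $b$ the same input $A_b$, where $A_1,\dots,A_N$ are independent and each takes at most $Q$ values. Fix all other inputs. Then, with $\delta'=ge^{g\eps}\delta$,
\[
\MI(A;W,U)\le N\bigl(g\eps+\ln4+2\delta'\ln(2Q)\bigr)+fm\ln(en/f).
\]
\end{lemma}

\begin{proof}
Run the control users on any fixed inputs, and let $V$ be the multiset they send. Since $Y$ and $V$ determine $U$,
\begin{equation}\label{eq:split}
\MI(A;W,U)\le\MI(A;W,Y,V)\le\MI(A;W,Y)+H(V\mid W,Y).
\end{equation}

\emph{First term.} Fix $b$ and the value of $A_{-b}$. Let $P_x$ be the law of the view when $A_b=x$, and fix one value $x_0$. Let $B_x$ be the set of views on which $P_x>2e^{g\eps}P_{x_0}$. By group privacy,
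\[
P_x(B_x)\le e^{g\eps}P_{x_0}(B_x)+\delta'\le P_x(B_x)/2+\delta',
\]
so $P_x(B_x)\le2\delta'$. Let $\bar P$ be the unweighted average of the laws $P_x$, and let $\mu=(P_{x_0}+\bar P)/2$. Then $P_x/\mu\le4e^{g\eps}$ outside $B_x$, and $P_x/\mu\le2Q$ everywhere. Hence
\[
\KL(P_x\|\mu)\le g\eps+\ln4+2\delta'\ln(2Q).
\]
By (F1) and (F2), $\MI(A;W,Y)$ is at most $N$ times this quantity.

\emph{Second term.} Let $\theta=f/n$. For any multiset $y$, the weights $\theta^{|v|}(1+\theta)^{-|y|}$ sum to at most $1$ over the sub-multisets $v$ of $y$. Gibbs' inequality and the lightness of $C$ give
\[
H(V\mid W,Y)\le\E|V|\ln(1/\theta)+\E|Y|\ln(1+\theta)\le fm\ln(n/f)+fm.
\]
Substituting both bounds into~\eqref{eq:split} proves the lemma.
\end{proof}

\subsection{From Distinguishable Datasets to Message Lower Bounds}

Keep the blocks of Lemma~\ref{lem:leak}. Let $\cA=\cA_1\times\dots\times\cA_N$, where each $\cA_b$ is a set of $Q$ inputs. Let $\cZ$ be a distribution on inputs for the control users. Suppose that for every $a\in\cA$ and every $z$ in the support of $\cZ$, the resulting dataset has a correct answer $F(a,z)\in\{0,1\}$, which the protocol outputs with probability at least $0.99$. Call $a$ and $a'$ \emph{far} if
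\[
\Pr_{z\sim\cZ}[F(a,z)\ne F(a',z)]\ge1/5.
\]

\begin{lemma}\label{lem:pack}
Suppose that each $a\in\cA$ is far from all but at most a $Q^{-N/4}$ fraction of $\cA$. If $\ln Q\ge60$, $g\eps\le(\ln Q)/20$ and $ge^{g\eps}\delta\le1/160$, then
\[
m\ge\frac{N\ln Q}{10f\ln(en/f)}.
\]
\end{lemma}

\begin{proof}
Let $e_a(w,u)$ be the probability that the completion of $(w,u)$ by $z\sim\cZ$ differs from $F(a,z)$. If $a$ and $a'$ are far, then $e_a(w,u)+e_{a'}(w,u)\ge1/5$ for all $(w,u)$.

Draw $A$ uniformly from $\cA$, and let $\hat A$ be the first minimizer of $a\mapsto e_a(W,U)$. By correctness, $\E\,e_A(W,U)\le0.01$. So with probability at least $0.9$ we have $e_{\hat A}(W,U)\le e_A(W,U)<1/10$, in which case $A$ and $\hat A$ are not far. If $A$ and $\hat A$ were independent, they would fail to be far with probability at most $Q^{-N/4}$. By (F3) and data processing,
\[
\MI(A;W,U)\ge0.9\cdot\frac{N\ln Q}{4}-\ln2\ge\frac{N\ln Q}{5}.
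\]
On the other hand, the hypotheses give
\[
g\eps+\ln4+2\delta'\ln(2Q)\le\left(\frac1{20}+\frac1{40}+\frac1{40}\right)\ln Q=\frac{\ln Q}{10}.
\]
Lemma~\ref{lem:leak} now yields $fm\ln(en/f)\ge(N\ln Q)/10$.
\end{proof}

\subsection{The Case of Zero or Very Small $\delta$}

Testing one item at a time would recover about one bit per popular item. To recover $\Omega(\log r)$ bits, we test $r$ items at once, as in lower bounds for sparse set disjointness~\cite{DKS12}.

\begin{theorem}\label{thm:small}
Let $n$ be sufficiently large, $\eps\in(0,1]$ and $\delta\in[0,n^{-2}]$. Let $r\ge16$ be an integer with $d\ln r\ge60$ and $dr^2\le\eps n$. If $\alpha\le\min\{d\ln r,L\}/(20\eps)$, then every $(\eps,\delta)$-DP protocol for $\Freq_{n,d,\alpha}$ has message complexity
\[
m\ge\frac{\eps^2n}{2dr^2\ln(en)}.
\]
\end{theorem}

\begin{proof}
Set
\[
N=\left\lfloor\frac{\eps n}{2dr}\right\rfloor\ge\frac{\eps n}{4dr},\qquad s=Nd,\qquad g=\alpha,\qquad f=\alpha r,\qquad Q=r^d.
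\]
The hypotheses give $f\le n/20$, $N\alpha\le n/40$ and $sr\le n/2$. Take an $m$-light set $C$ of size $f$, and $N$ blocks of $\alpha$ users outside it. All remaining users hold the empty set.

\emph{Datasets.} Identify $[s]\times[r]$ with the first $sr$ items. A vector $a\in[r]^s$ defines the set $S_a=\{(j,a_j):j\in[s]\}$. Split $[s]$ into $N$ intervals of length $d$, and give block $b$ the $d$ elements of $S_a$ indexed by the $b$th interval. This identifies $[r]^s$ with a product of $N$ sets of $Q$ inputs.

\emph{Control inputs.} To sample from $\cZ$, draw $r$ items independently and uniformly from $[s]\times[r]$, and let $J$ be the set of items drawn. Give each element of $J$, as a singleton, to its own $\alpha$ control users. Any remaining control users hold the empty set. Items in $S_a\cap J$ then have $2\alpha$ holders, and all others have at most $\alpha$. So the promise holds, and the answer is $1$ exactly when $J$ meets $S_a$.

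\emph{Most pairs are far.} If $a$ and $a'$ agree in at most $s/2$ coordinates, then $|S_a\cup S_{a'}|\ge3s/2$. The probability that $J$ meets exactly one of the two sets is then
\[
2\left[\left(1-\frac1r\right)^r-\left(1-\frac{|S_a\cup S_{a'}|}{sr}\right)^r\right]\ge2(0.35-e^{-3/2})>\frac15.
\]
The fraction of vectors that agree with a given $a$ in more than $s/2$ coordinates is at most $2^sr^{-s/2}\le r^{-s/4}=Q^{-N/4}$.

\emph{Conclusion.} We have $\ln Q\ge60$ and $\alpha\eps\le(\ln Q)/20$. Moreover, $\alpha e^{\alpha\eps}\delta\le n\delta^{19/20}\le n^{-0.9}\le1/160$. Lemma~\ref{lem:pack} gives
\[
m\ge\frac{Nd\ln r}{10\alpha r\ln(en)}\ge\frac{\eps n\ln r}{40\alpha r^2\ln(en)}\ge\frac{\eps^2n}{2dr^2\ln(en)}.\qedhere
\]
\end{proof}

\subsection{The Case of Larger $\delta$}

When $\alpha\eps$ is much larger than $L$, group privacy says nothing about a block of $\alpha$ users. We then split the holders of an item among several smaller blocks and use a fingerprinting distribution. The prior below is that of Tardos~\cite{Tar08}, and the use of blocks of size about $L/\eps$ follows Steinke and Ullman~\cite{SU16}.

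\begin{theorem}\label{thm:large}
Let $n$ be sufficiently large, $\eps\in(0,1]$, $\delta\in(0,n^{-2}]$ and $L\le d\le\eps^2n^{1/4}$. If $L/(20\eps)<\alpha\le\sqrt{dL}/(100\eps)$, then every $(\eps,\delta)$-DP protocol for $\Freq_{n,d,\alpha}$ has message complexity $m\ge\eps^2n/(d\ln(en))$.
\end{theorem}

\begin{proof}
Since $L\ge2\ln n$ is large, we may set
\[
g=\left\lfloor\frac{L}{20\eps}\right\rfloor\ge\frac{L}{40\eps},\qquad
t=\left\lceil\frac{\alpha}{g}\right\rceil\le\frac{2\alpha}{g}\le0.8\sqrt{\frac dL},\qquad
G=\left\lfloor\frac{\eps n}{2d}\right\rfloor\ge\frac{\eps n}{4d}.
\]
Note that $g<\alpha\le d/(100\eps)\le n^{1/4}$ and $G\alpha\le n/200$. Take an $m$-light set $C$ of size $\alpha$. For each $h\in[G]$, take $\alpha$ further users and divide them into $t$ blocks of size at most $g$, indexed by $(h,b)$ with $b\in[t]$. All remaining users hold the empty set. Identify $[G]\times[d]$ with the first $Gd\le n/2$ items.

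For each item $(h,j)$, draw $\phi_{hj}$ independently and uniformly from $[0,\pi/2]$. Given $\phi$, draw independent bits $X_{hbj}$ with mean $\sin^2\phi_{hj}$. Every user in block $(h,b)$ holds $\{(h,j):X_{hbj}=1\}$. No item has more than $\alpha$ holders outside $C$.

\emph{Upper bound on the information.} For each fixed $\phi$ the blocks are independent, so Lemma~\ref{lem:leak} applies with $N=Gt$ and $Q=2^d$. Here $\delta'\le n^{1/4}\delta^{19/20}$, so $2\delta'\ln(2Q)=o(1)$. Each block therefore contributes at most $L/20+\ln4+o(1)\le L/10$, and
\begin{equation}\label{eq:up}
\MI(X;W,U\mid\phi)\le\frac{GtL}{10}+\alpha m\ln(en)\le0.064\,\frac{Gd}{t}+\alpha m\ln(en).
\end{equation}

\emph{Lower bound on the information.} Fix an item $(h,j)$. Let $O$ be the completion of $(W,U)$ in which every control user holds $\{(h,j)\}$, and let $\psi(\phi)=\Pr[O=1\mid\phi]$. By correctness, $\psi\le0.01$ when $\phi_{hj}=0$, and $\psi\ge0.99$ when $\phi_{hj}=\pi/2$. Put $\lambda=\sin^2\phi_{hj}$, $\sigma=\sqrt{\lambda(1-\lambda)}$ and
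\[
\Delta_b=\Pr[O=1\mid\phi,X_{hbj}=1]-\Pr[O=1\mid\phi,X_{hbj}=0].
\]
The output $O$ depends on $\phi$ only through $X$, so the product rule gives $\partial\psi/\partial\lambda=\sum_b\Delta_b$. Hence $\partial\psi/\partial\phi_{hj}=2\sigma\sum_b\Delta_b$. Averaging over $\phi$, we obtain $\sum_b\E[\sigma\Delta_b]\ge0.98/\pi$. By data processing, (F4) and Cauchy--Schwarz,
\[
\sum_{b=1}^t\MI(X_{hbj};W,U\mid\phi)\ge2\sum_{b=1}^t\E[\sigma^2\Delta_b^2]\ge\frac2t\left(\frac{0.98}{\pi}\right)^2\ge\frac1{6t}.
\]
Summing over the items and using (F2) gives $\MI(X;W,U\mid\phi)\ge Gd/(6t)$.

Together with~\eqref{eq:up}, this shows that $\alpha m\ln(en)\ge Gd/(10t)$. The theorem follows because $Gd\ge\eps n/4$ and $t\alpha\le d/(100\eps)$.
\end{proof}

\subsection{Putting Things Together}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Part (i) follows from Theorem~\ref{thm:upper}. For part (ii), let $r=\lfloor n^{\gamma/4}\rfloor$. For large $n$ we have $\ln r\ge(\gamma/5)\ln n\ge60$ and $dr^2\le\eps n$. The hypothesis on $\alpha$ gives $\alpha\le d(\ln r)/(20\eps)$.

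If $\alpha\le L/(20\eps)$, Theorem~\ref{thm:small} gives $m\ge n^{1-3\gamma/4}/(2\ln(en))>n^{1-\gamma}$. Otherwise $L/20<(L+\sqrt{dL})/200$. This forces $L\le d$, and hence $\alpha\le\sqrt{dL}/(100\eps)$. Theorem~\ref{thm:large} then gives $m\ge n^{1-\gamma/4}/\ln(en)>n^{1-\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Take $d=\lceil\kappa\ln n\rceil$ and $\alpha=\lfloor\gamma d(\ln n)/100\rfloor$. If the constant $\kappa$ is large enough in terms of $\gamma$ and $c$, then $\alpha\ge800\sqrt{cd\ln n}\,\ln n$. Theorem~\ref{thm:upper} with $\delta=n^{-c}$ gives (i), with $O(1/\gamma)$ messages.

Now let $\delta\le e^{-20\alpha}$ and $r=\lfloor n^{\gamma/4}\rfloor$. Then $\delta\le n^{-2}$ and $\alpha\le\min\{d\ln r,L\}/20$. Theorem~\ref{thm:small} gives $m\ge n/(2dr^2\ln(en))>n^{1-\gamma}$, which is (ii).

For the second choice of parameters, take $d=\lceil\kappa\ln^3n\rceil$, $\alpha=\lfloor d/10\rfloor$ and $r=16$. For large $\kappa$ the same two theorems apply, and they give $O(\log n)$ and $\Omega(n/\log^4n)$ messages respectively.
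\end{proof}

\begin{corollary}\label{cor:selection}
Let $\gamma,n,\eps,\delta,d$ be as in Theorem~\ref{thm:threshold}. Suppose that an $(\eps,\delta)$-DP protocol with message complexity at most $n^{1-\gamma}$ outputs, with probability $0.99$ on every dataset, an item whose count is within $\tau$ of the largest. Then $\tau=\Omega(\gamma\alpha^*)$.
\end{corollary}

\begin{proof}
Let $\alpha=\lfloor\gamma\alpha^*/200\rfloor$, which is large because $\alpha^*\ge\ln n$. Suppose that $\tau<\lfloor\alpha/2\rfloor$. The datasets in the proofs of Theorems~\ref{thm:small} and~\ref{thm:large} never use item $n$, and at least $n/2$ users lie outside $C$ and the blocks. Give $\{n\}$ to $\alpha+\lfloor\alpha/2\rfloor$ of these users.

Item $n$ is now the only acceptable output when the original answer is $0$, and it is unacceptable when that answer is $1$. Testing whether the output is $n$ thus recovers the answer. Both proofs apply unchanged and give message complexity greater than $n^{1-\gamma}$, a contradiction.
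\end{proof}

\section{From One Message to Nearly Linearly Many}\label{sec:lookup}

We now prove Theorem~\ref{thm:lookup}. Let
\[
k=\lfloor n/20\rfloor,\qquad\ell=\lfloor(\log_2n)/2\rfloor,\qquad K=k\ell,\qquad T=\lceil\log_2K\rceil.
\]
In $\Look_{n,f}$, each user holds either a \emph{key} in $[K]$, written with $T$ bits, or a \emph{table} in $\{0,1\}^K$, viewed as $k$ rows of $\ell$ bits. The promise is that exactly $f$ users hold the same key $j$ and all others hold the same table $S$. The answer is $S_j$. This is a variant of the nested common element problem of~\cite{BHNS20} in which the key holders are few and their identities are unknown.

We use two published results.

\begin{theorem}[\cite{FMT21}]\label{thm:fmt}
If $n$ users each apply the same $\eps_0$-DP local randomizer and $e^{\eps_0}\le n/(16\ln(2/\delta))$, then the shuffled outputs are $(\eps,\delta)$-DP with $\eps\le8\sqrt{e^{\eps_0}\ln(4/\delta)/n}+8e^{\eps_0}/n$.
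\end{theorem}

\begin{theorem}[\cite{GGK20}]\label{thm:ggk}
For large $n$ and $n^{-2/3}<\eps\le1/2$, binary summation has a pure $\eps$-DP shuffled protocol with $O(\log n/\eps)$ messages per user and expected absolute error $O(\eps^{-3/2}\sqrt{\log(1/\eps)})$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:lookup}}

\begin{proof}[Proof of (i)]
There are two disjoint kinds of messages: key messages in $[T]\times\{0,1\}$ and table messages in $[k]\times\{0,1\}^\ell$. Let $\theta=f/(10n)$. With probability $\theta$, a user sends a uniformly random key message. With probability $2^\ell\theta\le n^{-1/4}$, it sends a uniformly random table message. Otherwise it is truthful: a key holder sends a uniform position of its key together with the bit there, and a table holder sends a uniform row index together with that row.

On every input, each key message has probability between $\theta/(2T)$ and $\theta/(2T)+1/T$. Each table message has probability between $\theta/k$ and $\theta/k+1/k$. The randomizer is therefore $\eps_0$-DP with $e^{\eps_0}=21n/f\le n$. Theorem~\ref{thm:fmt} gives the privacy claim.

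For each position of the key, the number of truthful reports is binomial with mean at least $0.9f/T$. The number of wrong reports is binomial with mean $f/(20T)$. Since $f/T=\Omega(\log^2n)$, majority votes recover the whole key with probability $1-o(1)$.

The analyzer then reads $S_j$ from any message whose index is the row containing position $j$. A truthful message with that index is present except with probability $(1-0.9/k)^{n-f}\le e^{-17}$. A noise message with that index is present with probability at most $n2^\ell\theta/k=o(1)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $C$ be an $m$-light set of size $f$. Apply Lemma~\ref{lem:pack} with a single block, consisting of all $g=n-f$ other users. Let $\cA=\{0,1\}^K$ be the set of tables, so that $Q=2^K$. Let $\cZ$ give all control users the same uniformly random key.

Two tables are far exactly when they differ in at least $K/5$ positions. By Hoeffding's inequality, the fraction of tables not far from a given one is at most $e^{-0.18K}\le Q^{-1/4}$. For large $n$ we have $\ln Q\ge n(\ln n)/50$, so $g\eps\le(\ln Q)/20$. The lemma gives
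\[
m\ge\frac{n\ln n}{500f\ln(en/f)}\ge\frac{n}{500f}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (iii)]
In the first round, run $T$ labeled copies of the protocol of Theorem~\ref{thm:ggk}, each with parameter $\eps/(2T)$. In copy $t$, a key holder contributes bit $t$ of its key and a table holder contributes $0$. Each true sum is $0$ or $f$. By Markov's inequality and a union bound, the probability that some estimate is off by at least $f/2$ is $O(T^{5/2}\sqrt{\log T}/f)=o(1)$. The analyzer broadcasts the recovered key $\hat\jmath$, or a default key if the recovered string is invalid.

In the second round, run the same protocol with parameter $\eps/2$. A table holder contributes bit $\hat\jmath$ of its table and a key holder contributes $0$. The sum is $0$ or $n-f$, so its estimate reveals $S_{\hat\jmath}$ with probability $1-o(1)$. By adaptive composition the protocol is $\eps$-DP. Each user sends $O(T^2\log n)=O(\log^3n)$ messages.
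\end{proof}

\subsection{Tightness of the Lower Bound Approach}

Lemma~\ref{lem:pack} cannot be improved in general by more than polylogarithmic factors. To see this, take $f=\lceil\ln^3n\rceil$ in the next theorem.

\begin{theorem}\label{thm:tight}
Let $n,f$ be as in Theorem~\ref{thm:lookup} and let $\eps\in(0,1]$ be a constant. Consider $\Look_{n,f}$ with the additional promise that the key holders are users $1,\dots,f$. Every pure one-round $\eps$-DP protocol for it has $\max_im_i\ge n/(500f)$. There is such a protocol in which every user sends $O(n\log^3n)$ messages.
\end{theorem}

The protocol uses a two-party addition whose security is multiplicative. Aggregators of this kind were introduced by Cheu and Yan~\cite{CY21}. We give a direct construction of the case we need.

\begin{lemma}\label{lem:xor}
Two users holding bits $a$ and $b$ can each send $O(\log^2n)$ messages so that the following hold. The bit $a\oplus b$ can be recovered from the shuffled messages with probability $1-o(1/n)$. Moreover, there are fixed distributions $\nu_0,\nu_1$ such that the law of the shuffled messages is pointwise within a factor $1\pm n^{-3}$ of $\nu_{a\oplus b}$.
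\end{lemma}

\begin{proof}
Let $M=\lceil2\log_2n\rceil$. Call an integer $t\in[-M,M]$ \emph{outer} if $|t|\ge M-1$. For a bit $x$, let $\mu_x$ be supported on the integers in $[-M,M]$ that are outer or have parity $x$, with mass proportional to $2^{-|t|}$. Both normalizing constants lie in $[1,3]$. A sample is outer with probability at most $6\cdot2^{-M}$.

We claim that $\mu_x*\mu_x\le108\,\mu_{1-x}*\mu_{1-x}$ pointwise. Map each pair $(t,t')$ in the support of $\mu_x\times\mu_x$ to $(t+e,t'-e)$, choosing $e$ as follows. If both entries are outer, take $e=0$. If neither is, take $e=1$. If exactly one is, choose $e=\pm1$ so that it stays outer. The image lies in the support of $\mu_{1-x}\times\mu_{1-x}$ and has the same sum. Its probability is smaller by a factor of at most $4\cdot9$, and it has at most three preimages. This proves the claim.

Let $R=\lceil200\ln n\rceil$. The users split their bits into uniformly random XOR shares $a_1,\dots,a_R$ and $b_1,\dots,b_R$. For a share $x$ with index $i$, its owner draws $t\sim\mu_x$ and sends $M+t$ copies of the message $i$. Unless some sample is outer, the total number of messages has parity $a\oplus b$. The failure probability is at most $12R\cdot2^{-M}=o(1/n)$.

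Let $c_i=a_i\oplus b_i$. The vector $c$ is uniform subject to having parity $a\oplus b$, and it is independent of $(a_i)_i$. Given $c$, let $p_i^x$ be the law of the multiplicity of message $i$ when $a_i=x$. The conditional law of all the multiplicities is
\[
\prod_{i=1}^R\frac{p_i^0+p_i^1}{2}+(-1)^a\prod_{i=1}^R\frac{p_i^0-p_i^1}{2}.
\]
If $c_i=1$, then $p_i^0=p_i^1$. If $c_i=0$, the two laws are within a factor $108$ by the claim. The second product is thus at most $(107/109)^R\le n^{-3}$ times the first in absolute value. Let $\nu_{a\oplus b}$ be the average of the first product over $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
The set $C=[f]$ is $(\max_im_i)$-light, so the proof of Theorem~\ref{thm:lookup}(ii) gives the lower bound.

For the protocol, pair user $i$ with user $f+i$ for each $i\le f$. A paired user whose input is of the wrong kind substitutes a default input. Each pair runs a separately labeled copy of Lemma~\ref{lem:xor} for every position in $[K]$. The table holder enters the bits of its table. The key holder enters independent uniform bits, except that at its key it enters $1$ with probability $1/(1+e^{\eps/8})$. In the same round, all users run the $(\eps/2)$-DP key recovery from the proof of Theorem~\ref{thm:lookup}(iii). Each user sends $O(K\log^2n)=O(n\log^3n)$ messages.

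For any inputs of a pair, the law of its vector of $K$ XORs is pointwise within a factor $e^{\pm\eps/8}$ of uniform. The law of the pair's messages is therefore within a factor $e^{\pm\eps/8}(1\pm n^{-3})^K$ of a fixed distribution. For large $n$ this part is $(\eps/2)$-DP. Each user belongs to at most one pair, so the whole protocol is $\eps$-DP.

With probability $1-o(1)$, the analyzer recovers the key $j$ and the $f$ XORs at position $j$. These are independent copies of $S_j$, each flipped with a constant probability below $1/2$. Their majority is correct with probability $1-o(1)$.
\end{proof}

\section{Conclusion and Open Questions}\label{sec:conc}

For one-round shuffled protocols with the same number of users and the same accuracy, removing $\delta$ can multiply the number of messages by almost $n$, even when the answer is one bit. Several questions are not settled by our results.
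\begin{itemize}
\item We give no upper bound for pure one-round protocols for $\Freq$ below the threshold, or for $\Look$ with hidden roles. Are $n\cdot\mathrm{polylog}(n)$ messages per user enough?
\item Our method needs the completions to reveal much more than the output does. It gives nothing for summation or histograms. In particular, it does not decide whether pure histograms over a domain of size $n$ can have polylogarithmic error and communication, as asked in~\cite{GGK20,GKM23}.
\item In Theorem~\ref{thm:sep}, a pure protocol with few messages exists once $\alpha$ may grow by a factor $O(\log n)$. For constant $\eps$, is there a general and cheap way to remove $\delta$ if the error or the number of users may grow polylogarithmically?
\item Does the lower bound for $\Freq$ extend to interactive protocols in which each user speaks only once?
\end{itemize}

\end{document}
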